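# THE NUMBER OF STATES NEEDED TO TEST SEVERAL COMPOSITE HYPOTHESES BY FINITE MEMORY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Yakowitz gave a pairwise condition under which $M$ simple hypotheses can be tested, with arbitrarily small error, by a finite automaton with $M$ states. We extend his theorem to arbitrary composite hypotheses and find the exact worst-case cost. If every pair of hypotheses satisfies a uniform version of his condition and at most $r\ge1$ hypotheses are composite, then time-invariant randomized automata with $M+\frac12(r-1)(r-2)$ states attain any desired error. For every $M$ and $r$ there is such a problem (with noncompact hypotheses if $r\ge2$) in which one state fewer forces an error of at least $1/M$. For sequential tests the exact worst-case number is larger by $M-1$. We also characterize the families in which all finite, or all compact, hypotheses can be tested with one state each. In an exponential family with open natural parameter set, either $M$ states suffice for every $M$ finite hypotheses, or no fixed number of states suffices for all pairs of finite hypotheses.

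*Key words and phrases.* Multiple hypothesis testing, composite hypotheses, finite automata, Markov chain tree theorem, exponential families.

## 1. Introduction and preliminaries

This paper continues the study, begun by Hellman and Cover [5], Sagalowicz [12] and Yakowitz [13], of the testing problems that a finite automaton (FA) of fixed size can solve as accurately as one pleases. Let $H_1,\dots,H_M$, $M\ge2$, be disjoint nonempty sets of probabilities on a measurable space $(\mathscr X,\mathscr A)$, and let $\mathscr P$ be their union. A hypothesis is *simple* if it has one member and *composite* otherwise. The observations are independent, with a common law $P\in\mathscr P$. We write $P(\varphi)$ for $\int\varphi\,dP$.

A FA consists of a finite state set $S$, an initial state, a partition $S_1,\dots,S_M$ of $S$, and transition probabilities $f(s,s';x)$ which are measurable in $x$ and do not depend on time. The states of $S_k$ are said to have *label* $k$. The FA is *deterministic* if $f$ takes only the values 0 and 1. Under $P$ the successive states form a Markov chain, and $\pi_P$ denotes the Cesàro limit of their distributions.

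**DEFINITION.** The *probability of error* of a FA is
$$\max_k\ \sup_{P\in H_k}\,\bigl(1-\pi_P(S_k)\bigr).$$
A problem is *solvable with $n$ states* if FA's with at most $n$ states have arbitrarily small probability of error. A FA is *regular* if its chain has a unique invariant probability under every $P\in\mathscr P$.

Regularity is required throughout [13]. The machines of Section 2 are regular, while our lower bounds apply to all FA's.

**DEFINITION.** Two sets $G,G'\subset\mathscr P$ are *separated* if for every $e>0$ there are measurable $\varphi,\varphi':\mathscr X\to[0,1]$, with positive integrals under every member of $\mathscr P$, such that
$$P(\varphi)<eP(\varphi')\quad(P\in G),\qquad P(\varphi')<eP(\varphi)\quad(P\in G').\tag{1}$$
They are *separated by events* if $\varphi$ and $\varphi'$ can be taken to be indicators.

Under (1), the two-state FA which moves from 1 to 2 with probability $\varphi(x)$, and back with probability $\varphi'(x)$, tests $G$ against $G'$ with error at most $e$.

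Theorem 1 of [13] says that $M$ simple hypotheses are solvable with $M$ states if every two are separated by events and the events obey a disjointness condition. Applied to composite hypotheses, it spends a state on each member of $\mathscr P$, and it gives nothing when $\mathscr P$ is infinite.

In Section 2 we show that pairwise separated hypotheses, at most $r\ge1$ of them composite, are solvable with
$$N(M,r)=M+\tfrac12(r-1)(r-2)\tag{2}$$
states, however large the composite hypotheses are. So one state per hypothesis is still enough when two hypotheses are composite, and $1+\binom M2$ states are enough when all are. The deterministic form of the result contains Yakowitz's theorem and dispenses with his disjointness condition. Section 3 shows that (2) is best possible for every $M$ and $r$.

Section 4 gives a necessary and sufficient condition for all finite, or all compact, hypotheses in a family to be solvable with one state each, and applies it to exponential families. Section 5 finds the exact worst-case size of sequential tests under pairwise separation. For simple hypotheses it is $2M-1$, against the upper bound $2M$ in [13].

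We now review the earlier work; a survey is given in [1]. Hellman and Cover [5] found the least error for two simple hypotheses and a given number of states. Sagalowicz [12] conjectured the $M$-state theorem and proved special cases, and Yakowitz [13] proved it in general. Lemma 2 below adapts Yakowitz's inductive step. Machines whose rules change with time, as in Cover [2] and Koplowitz [6], are much more powerful and are not considered here.

Composite testing with finite memory was studied by Lakshmanan and Chandrasekaran [7]. Recently Managoli and Prabhakaran [9] found the error exponent for two closed convex sets of laws on a finite alphabet, with an adversary choosing the law at each step. Their minimax argument, and a related one of Regula, Lami and Wilde [11], are the closest precedents for Lemma 3, and we claim no novelty for the duality used there. Hellman [4] showed that $m$ states can estimate a scalar normal mean as well as the best $m$-level quantizer; Section 4 has a multivariate counterpart. The use of spanning forests to bound the power of an automaton is due to Leighton and Rivest [8].

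## 2. FA solvability of composite hypothesis problems

We use two constructions. The first is a star whose arms have increasing priority.

**LEMMA 1.** *Let $1\le r\le M$. Suppose that for $2\le k\le r$ the set $H_1\cup\dots\cup H_{k-1}$ is covered by sets $G_{k1},\dots,G_{k\ell_k}$, each separated from $H_k$. Then the problem $H_1,\dots,H_r$ is solvable with $n=1+\ell_2+\dots+\ell_r$ states, by regular FA's.*

PROOF. Let $B\ge2$. Take $\delta\in(0,B^{-r}]$ so small that $(1+\delta)^{\ell_k}\le2$ for all $k$. Let $\varphi_{ki},\varphi'_{ki}$ satisfy (1) with $G=G_{ki}$, $G'=H_k$ and $e=\delta$, and put
$$\rho_{ki}(P)=\frac{P(\varphi_{ki})}{P(\varphi_{ki}+\varphi'_{ki})}\in(0,1).$$
Then $\rho_{ki}<\delta$ on $G_{ki}$ and $\rho_{ki}>1/(1+\delta)$ on $H_k$.

The states are a center $z_1$, labeled 1, and the pairs $(k,i)$ with $1\le i\le\ell_k$, labeled $k$. Write $(k,0)=z_1$ and $z_k=(k,\ell_k)$. Put $W(z_k)=B^{k-1}$ for $1\le k\le r$, and $W=1/B$ at all other states. For $u=(k,i-1)$ and $v=(k,i)$ set
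$$f(u,v;x)=\frac{\eta\,\varphi_{ki}(x)}{W(u)},\qquad f(v,u;x)=\frac{\eta\,(\varphi_{ki}+\varphi'_{ki})(x)}{W(v)}.$$
Otherwise the FA stays where it is. The constant $\eta>0$ is chosen small enough for these to be transition probabilities.

Under every $P\in\mathscr P$ the chain is irreducible. By detailed balance, $\pi_P$ is proportional to
$$w(z_1)=1,\qquad w(k,i)=W(k,i)\prod_{h\le i}\rho_{kh}(P).$$

Let $P\in H_k$. Then $w(z_k)\ge B^{k-1}/2$. We claim that every other state has weight at most $B^{k-2}$. Since $w\le W$, this holds for all states except possibly the $z_l$ with $l>k$. For such $l$, the law $P$ lies in some $G_{lh}$, so $w(z_l)\le B^{r-1}\delta\le B^{-1}$. The probability of error is therefore at most $2n/B$, and $B$ is arbitrary. ∎

The second construction adds a simple hypothesis at the cost of one state.

**LEMMA 2.** *Suppose that $H_1,\dots,H_{k-1}$ is solvable with $n$ states by regular FA's, and that $H_k=\{Q\}$ is separated from each earlier hypothesis. Then $H_1,\dots,H_k$ is solvable with $n+1$ states by regular FA's.*

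*Suppose further that $n=k-1$, the given FA's are deterministic, the hypotheses are finite, and the separation is by events. Then the new FA's can be taken deterministic.*

PROOF. Take a sequence of the given FA's with errors $d\to0$. Each has a state $t$ with $\pi_Q(t)\ge1/n$. Passing to a subsequence, we may assume that $t$ always has the same label $j$.

Choose a state $t'$, possibly $t$ itself, and functions $\alpha,\beta$ with $0\le\alpha\le f(t,t';\cdot)$, $0\le\beta\le1$, and $P(\beta)>0$ for all $P\in\mathscr P$. Add a state $*$ with label $k$. The part $\alpha(x)$ of the transition from $t$ to $t'$ is diverted to $*$. From $*$ the FA moves to $t'$ with probability $\beta(x)$ and otherwise stays.

Deleting the visits to $*$ gives back the old chain, so the new FA is regular. The balance equations show that its invariant probability is proportional to $\pi_P$ on the old states and to
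$$z_P=\pi_P(t)\,P(\alpha)/P(\beta)$$
at $*$. The new error is at most $1/z_Q$ under $Q$, and at most $d+z_P$ under a member $P$ of an earlier hypothesis. So we must make $z_Q$ large and the other $z_P$ uniformly small.

Fix $c\in(0,1)$, and let $\varphi,\varphi'$ satisfy (1) with $G=H_j$, $G'=H_k$ and $e=c$. In each case below we let first $d$, and then $c$, tend to zero.

*Randomized case.* Replace the old FA by one that ignores each observation with probability $1/2$. This changes no $\pi_P$ and ensures $f(t,t;\cdot)\ge1/2$. Take
$$t'=t,\qquad \alpha=\varphi/2,\qquad \beta=(\varphi'+b)/2,\qquad\text{where } b=cQ(\varphi).$$
Then $z_Q\ge1/(2nc)$, and $z_P\le c$ on $H_j$. On the other earlier hypotheses $\pi_P(t)\le d$, so $z_P\le d/b$. As $b$ does not depend on $d$, this settles the case.

*Deterministic case.* Now $t$ is the only state with label $j$, and $\varphi,\varphi'$ are the indicators of events $A,A'$. Take $\beta=1_{A'}$. On the earlier hypotheses other than $H_j$ we have $z_P\le d/P(A')$, which tends to zero uniformly because there are finitely many $P$. Let $\bar P$ be the sum of the members of $H_j$.

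Suppose first that some event $Z$ has $\bar P(Z)=0<Q(Z)$. Choose $t'$ so that $Z'=\{x\in Z:f(t,t';x)=1\}$ has $Q(Z')\ge Q(Z)/n$, and take $\alpha=1_{Z'}$. Then $z_P=0$ on $H_j$. Since $Q(A')<c$, we also have $z_Q\ge Q(Z)/(n^2c)$.

Otherwise $Q\ll\bar P$. Let $D=\{x:f(t,t;x)=0\}$. For $P\in H_j$, invariance gives $\pi_P(t)P(D)\le1-\pi_P(t)$, so $P(D)\le d/(1-d)$. Hence $Q(D)\to0$, and $Q(A\setminus D)\ge Q(A)/2$ for small $d$. Take $t'=t$ and $\alpha=1_{A\setminus D}$. Then $z_Q\ge1/(2nc)$, and $z_P\le c$ on $H_j$. ∎

**ASSUMPTION A.** Every two of the hypotheses $H_1,\dots,H_M$ are separated.

We write $\varphi_{ij},\varphi_{ji}$ for the functions in (1) when $G=H_i$ and $G'=H_j$. Thus $\varphi_{ij}$ is evidence for $H_j$ against $H_i$. Nothing is assumed about two members of the same hypothesis, and the $P(\varphi_{ij})$ need not be bounded away from zero.

**THEOREM 1.** *Let Assumption A hold, and let at most $r$ hypotheses be composite, $1\le r\le M$. Then the problem is solvable with $N(M,r)$ states by regular FA's.*

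*If $r\le2$, the hypotheses are finite, and they are pairwise separated by events, then it is solvable with $M$ states by regular deterministic FA's.*

PROOF. Number the hypotheses so that $H_{r+1},\dots,H_M$ are simple. Lemma 1, with $G_{ki}=H_i$ for $i<k$, solves $H_1,\dots,H_r$ with $1+\binom r2$ states. Now apply Lemma 2 $M-r$ times. The total is $1+\binom r2+M-r=N(M,r)$.

For the second assertion, start with the deterministic two-state FA for $H_1,H_2$ described after (1), and apply the second part of Lemma 2 $M-2$ times. ∎

## 3. Optimality of the number of states

We need the Markov chain tree theorem in its form for possibly reducible chains ([8]; see also [10], Theorem 3.1).

A *forest* of a finite chain is a set of arcs $(s,s')$, with $s\ne s'$ and positive transition probability, which has no cycle and at most one arc out of each state. Its *weight* is the product of these probabilities. It is *maximal* if no forest has more arcs. Following the arcs from the initial state leads to a state with no outgoing arc, which we call the *end* of the forest. The theorem states that the Cesàro limiting probability of $s$ is the total weight of the maximal forests with end $s$, divided by the total weight of all maximal forests.

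Suppose the off-diagonal transition probabilities under $P$ have the form $C\sum_ap_a(s,s')$, where the *color* $a$ runs over a finite set and $p_a\ge0$. Expanding the products gives *colored forests*. In these, each arc $(s,s')$ carries a color $a$ with $p_a(s,s')>0$ and has weight $p_a(s,s')$. Let $\mathscr F$ be the set of maximal colored forests, let $\mathscr F_k$ consist of those whose end has label $k$, and let $w$ denote total weight. The factor $C$ cancels, and
$$\pi_P(S_k)=w(\mathscr F_k)/w(\mathscr F).\tag{3}$$

**THEOREM 2.** *For every $M\ge2$ and $1\le r\le M$ there are hypotheses satisfying Assumption A, with $H_{r+1},\dots,H_M$ simple, which have the following property. Every FA with probability of error less than $1/M$ has at least $N(M,r)$ states, and at least $N(M,r)-1$ of them are not absorbing.*

PROOF. *The example.* Think of $r$ players who meet in pairs at unknown frequencies, the margin of each match being observed with normal noise. Hypothesis $k\le r$ says that player $k$ is better than every other player.

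Formally, let $E$ be the set of two-element subsets of $\{1,\dots,r\}$, let $J=\{r+1,\dots,M\}$, and let
$$\mathscr X=\{0\}\cup J\cup(E\times\mathbb R).$$
For $t\in(0,1]^E$ and $\sigma\in\{-1,1\}^E$, let $\nu_{t,\sigma}$ give mass 1 to each point of $\{0\}\cup J$, and equal $t_c$ times the normal law $\mathcal N(\sigma_c,1)$ on $\{c\}\times\mathbb R$. Let $P_{t,\sigma}$ be its normalization. For $c=\{i,j\}$ with $i<j$, say that $j$ beats $i$ if $\sigma_c=1$, and that $i$ beats $j$ otherwise.

For $k\le r$, let $H_k$ consist of all $P_{t,\sigma}$ for which $k$ beats every other player. Fix $P^*\in H_1$. For $j\in J$, let $H_j=\{Q_j\}$, where $Q_j$ is $P^*$ conditioned on $x\ne j$.

We check Assumption A. For $c=\{i,j\}$ with $i<j\le r$, let $\varphi_{ij}$ and $\varphi_{ji}$ be the indicators of $\{c\}\times(y,\infty)$ and $\{c\}\times(-\infty,-y)$. The ratios in (1) equal $\Phi(-y-1)/\Phi(-y+1)$, where $\Phi$ is the standard normal distribution function, and this tends to zero as $y\to\infty$.

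For $i<j$ with $j\in J$, put $L=1+|J|+|E|$. The point $j$ has probability at least $1/L$ on $H_i$ and probability zero under $Q_j$. So for $e<1$ we may take $\varphi_{ij}\equiv e/(2L)$ and $\varphi_{ji}=\max\{1_{\{j\}},\,e^2/(4L)\}$.

*Colors.* Fix a FA with error $\varepsilon<1/M$. Use the colors $\{0\}\cup J\cup E$, and let $p_a(s,s')$ be the integral of $f(s,s';\cdot)$ against $\nu_{t,\sigma}$ over the corresponding part of $\mathscr X$. Whether $p_a(s,s')$ is positive does not depend on $(t,\sigma)$, so neither does $\mathscr F$. Let $D$ be the number of arcs in a member of $\mathscr F$.

For $F\in\mathscr F$ and $c\in E$, let $u_c(F)$ count the arcs of color $c$. Then
$$w_{t,\sigma}(F)=w_{1,\sigma}(F)\prod_{c\in E}t_c^{\,u_c(F)},$$
and $w_{1,\sigma}(F)$ does not depend on $\sigma_c$ when $u_c(F)=0$.

*Step 1: every $F\in\mathscr F$ has at least $|E|$ arcs with colors in $E$.* Assume $E$ is nonempty. Choose numbers $\gamma_c\in[1,\,1+1/(D+1))$ which are linearly independent over the rationals. Exactly one of the vectors $u(F)$, say $u^*$, minimizes $\gamma\cdot u$. Since
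$$\sum_c u_c(F)\le\gamma\cdot u(F)<\sum_c u_c(F)+1,$$
the vector $u^*$ also minimizes $\sum_c u_c$.

Put $t_c=\tau^{\gamma_c}$ and let $\tau\to0$. By (3), the long-run probability of label $k$ tends to
$$g_k(\sigma)=\frac{w_{1,\sigma}\{F\in\mathscr F_k:\ u(F)=u^*\}}{w_{1,\sigma}\{F\in\mathscr F:\ u(F)=u^*\}}.$$
Hence $g_k(\sigma)\ge1-\varepsilon$ whenever $k$ beats every other player.

Suppose that $u^*_c=0$ for some $c=\{i,j\}$. Then no $g_k$ depends on $\sigma_c$. Choose $\sigma$ so that $i$ and $j$ both beat all the remaining players. One value of $\sigma_c$ gives $g_i\ge1-\varepsilon$, and the other gives $g_j\ge1-\varepsilon$. Both inequalities then hold at once, which is impossible because $\varepsilon<1/2$. So every $u^*_c\ge1$, and Step 1 follows.

*Step 2: $D\ge|E|+|J|$.* Suppose not. By Step 1, each $F\in\mathscr F$ has fewer than $|J|$ arcs with colors in $J$, and so omits some color $j\in J$. Let $\mathscr F^j$ be the set of members of $\mathscr F$ omitting $j$, and compute weights under $P^*$.

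Passing from $P^*$ to $Q_j$ deletes color $j$ and, apart from normalization, changes nothing else. So if $\mathscr F^j$ is nonempty, it is exactly the set of maximal colored forests under $Q_j$. Then (3) gives
$$w(\mathscr F_1\cap\mathscr F^j)\le\varepsilon\,w(\mathscr F^j)\le\varepsilon\,w(\mathscr F).$$
Summing over $j$, we get $1-\varepsilon\le\pi_{P^*}(S_1)\le|J|\varepsilon$. Thus $\varepsilon\ge1/(|J|+1)\ge1/M$, a contradiction.

Therefore $D\ge\binom r2+M-r=N(M,r)-1$. The arcs of a maximal forest leave $D$ distinct nonabsorbing states, and its end is a further state. ∎

For $r\ge2$ the composite hypotheses in this example are not compact. We do not know whether $N(M,r)$ remains optimal for $r\ge3$ when the hypotheses are required to be finite or compact.

## 4. Mixtures and the domain of solvability with one state per hypothesis

By Theorem 2, pairwise separation does not in general give one state per hypothesis. We now determine the families in which one state per hypothesis is always available.

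Compactness refers to the total variation metric. A *mixture* of a compact set $G$ is $P_\mu=\int P\,d\mu(P)$, where $\mu$ is a Borel probability on $G$. Two measures are *comparable* if each is at most a constant multiple of the other. In this language, Assumption 1′ of [13] says that no two of the given probabilities are comparable.

**LEMMA 3.** *For disjoint nonempty compact sets $G,G'$, the following are equivalent.*

(a) *$G$ and $G'$ are separated.*

(b) *The problem of testing $G$ against $G'$ is solvable with two states.*

(c) *No mixture of $G$ is comparable with a mixture of $G'$.*

PROOF. We saw after (1) that (a) implies (b).

Assume (b), and take a two-state FA with error less than $\varepsilon<1/2$. Let state 1 correspond to $G$ and state 2 to $G'$. By symmetry we may assume that the FA starts in state 1. Put $\varphi=f(1,2;\cdot)$, $\varphi'=f(2,1;\cdot)$ and $e=\varepsilon/(1-\varepsilon)$.

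The identity $\pi_P(1)P(\varphi)=\pi_P(2)P(\varphi')$ gives (1) with weak inequalities. Also $P(\varphi)>0$ on $G'$, since state 2 must be reached. If mixtures $Q$ of $G$ and $Q'$ of $G'$ are comparable with constant $C$, then
$$0<Q'(\varphi)\le CQ(\varphi)\le CeQ(\varphi')\le C^2eQ'(\varphi')\le C^2e^2Q'(\varphi).$$
This is false for small $\varepsilon$, so (c) holds.

Assume (c), and fix $e>0$. To bounded measurable $\varphi,\varphi'\ge0$ associate the function equal to $eP(\varphi')-P(\varphi)$ on $G$ and to $eP(\varphi)-P(\varphi')$ on $G'$. These functions form a convex cone in $C(G\cup G')$.

Suppose the cone contains no strictly positive function. The Hahn–Banach and Riesz theorems then give a nonzero finite positive measure on $G\cup G'$ against which every member of the cone has nonpositive integral. Let $\mu,\mu'$ be its restrictions to $G,G'$. Taking $\varphi=0$, and then $\varphi'=0$, we find
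$$eP_\mu\le P_{\mu'},\qquad eP_{\mu'}\le P_\mu .$$
So both restrictions are nonzero, and their normalizations contradict (c).

Hence some $\varphi,\varphi'$ satisfy (1). By compactness they still do so after a small positive constant is added to both. Rescaling them into $[0,1]$ gives (a). ∎

**THEOREM 3.** *Given any family of probabilities, let $\mathscr C$ be either the class of its nonempty finite subsets or the class of its nonempty compact subsets. The following are equivalent.*

(a) *For every $M$, any $M$ disjoint hypotheses from $\mathscr C$ are solvable with $M$ states.*

(b) *No two disjoint members of $\mathscr C$ have comparable mixtures.*

PROOF. Lemma 3 shows that (a) implies (b). Under (b), it shows that $H_k$ is separated from $H_1\cup\dots\cup H_{k-1}$, which belongs to $\mathscr C$. Apply Lemma 1 with $r=M$ and every $\ell_k=1$. ∎

For finite sets, (b) is analogous to independence in the sense of Gondran and Minoux [3].

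Now consider an exponential family
$$dP_\theta=b(\theta)\exp\{\theta\cdot R(x)\}\,d\nu(x),\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^d$ is open and nonempty and distinct parameters give distinct laws. By Scheffé's theorem, compact sets of parameters give compact hypotheses. Let $\mathscr R$ be the common support of the laws of $R$.

A *slab* is a set $\{y:|q\cdot y|\le C\}$ with $q\ne0$. The *asymptotic cone* of $\mathscr R$ consists of the positive multiples of limits of $y_n/|y_n|$, where $y_n\in\mathscr R$ and $|y_n|\to\infty$. The criterion for simple hypotheses in Proposition 4 of [13] amounts to requiring that $\mathscr R$ lie in no single slab. For composite hypotheses the following dichotomy holds.

**THEOREM 4.** *In such an exponential family:*

(a) *If $\mathscr R$ is not covered by finitely many slabs, then any $M$ disjoint finite hypotheses are solvable with $M$ states.*

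(b) *If $\mathscr R$ is covered by finitely many slabs, then for every $n$ there are two disjoint finite hypotheses which are not solvable with $n$ states.*

(c) *If the asymptotic cone of $\mathscr R$ has positive Lebesgue measure, then any $M$ disjoint compact subsets of $\Theta$ are solvable with $M$ states.*

PROOF. Let $\mu,\mu'$ be probabilities on $\Theta$ with disjoint compact supports $T,T'$. The mixture $P_\mu$ has density $L_\mu(R(x))$, where
$$L_\mu(y)=\int b(\theta)\exp(\theta\cdot y)\,d\mu(\theta)$$
is continuous and positive. If $P_\mu$ and $P_{\mu'}$ are comparable, then $\log L_\mu-\log L_{\mu'}$ is bounded on $\mathscr R$. By Theorem 3, parts (a) and (c) follow once this is ruled out.

(a) Here $T$ and $T'$ are finite. Choose $y_n\in\mathscr R$ with $|(\theta-\theta')\cdot y_n|>n$ for all distinct $\theta,\theta'\in T\cup T'$. Along a subsequence the same point maximizes $\theta\cdot y_n$; say it lies in $T$. Then $L_{\mu'}(y_n)/L_\mu(y_n)\to0$.

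(c) Put $h_T(v)=\max_{\theta\in T}\theta\cdot v$. If $|y_n|\to\infty$ and $y_n/|y_n|\to v$, then
$$|y_n|^{-1}\log L_\mu(y_n)\to h_T(v),$$
because every neighborhood of a maximizing point has positive $\mu$-measure. Comparability would therefore force $h_T=h_{T'}$ on the asymptotic cone.

At each $v$ in the cone, the convex function $h_{T\cup T'}$ would then have two distinct subgradients, one in $T$ and one in $T'$. But a finite convex function is differentiable almost everywhere.

(b) We use a counting argument of a familiar kind. Let the slabs have normals $q_1,\dots,q_m$. Up to a null set, partition $\mathscr X$ into measurable sets $\mathscr X_1,\dots,\mathscr X_m$ such that $q_a\cdot R$ is bounded on $\mathscr X_a$.

Fix $\theta_0\in\Theta$ and a large integer $L$. Rescale the normals so that $|q_1|$ is small and $|q_{a+1}|\le|q_a|/(2L)$. Then the points
$$\theta(z)=\theta_0+\sum_a z_aq_a,\qquad z\in\{1,\dots,L\}^m,$$
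are distinct and lie in $\Theta$.

For a FA with at most $n$ states and labels 1 and 2, apply (3) with
$$p_a(s,s';z)=\int_{\mathscr X_a}f(s,s';x)\exp\{\theta(z)\cdot R(x)\}\,d\nu(x).$$
Let $\tilde p_a(s,s';z)$ be the value obtained on replacing $z_a$ by 1. The numbers $p_a$ and $\tilde p_a$ agree within a factor $\Lambda\ge1$ which depends neither on $z$ nor on the FA.

The *pattern* of the FA consists of its initial state, its labels, and its set of colored arcs of positive weight. It does not depend on $z$. Let $K=K(n,m)$ bound both the number of patterns and the number of colored forests in a pattern, and fix an ordering of the forests of each pattern.

For each $z$, take the first maximal colored forest whose weight, computed from $\tilde p$, is largest. Let $\chi(z)$ be the label of its end. This forest has at least the fraction $\Lambda^{-2n}/K$ of the true total weight. Hence, if the grid is divided into two hypotheses and the FA has error less than $\Lambda^{-2n}/K$, then $\chi(z)$ is the correct index for every $z$.

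For a given pattern, the function $\chi$ is determined by the signs of at most $h=K^2L^m$ linear forms in the variables $\log\tilde p_a$. There are at most $\ell=n^2mL^{m-1}$ such variables.

The number $V(h,\ell)$ of sign vectors, zeros included, that $h$ linear forms can have on $\mathbb R^\ell$ satisfies
$$V(h,\ell)\le V(h-1,\ell)+2V(h-1,\ell-1),$$
with $V(0,\ell)=V(h,0)=1$. By induction, $V(h,\ell)\le(2h+1)^\ell$. So the number of functions $\chi$ that can arise is at most
$$K(2h+1)^\ell=\exp\{O(L^{m-1}\log L)\}.$$
There are $2^{L^m}-2$ nonconstant functions from the grid to $\{1,2\}$. For large $L$ one of them does not arise, and its two level sets are the required hypotheses. ∎

Part (a) covers all six families listed in [13]. For the multivariate normal family, each $q\cdot R$ with $q\ne0$ is a nonconstant polynomial, and finitely many such polynomials tend to infinity in absolute value along a common ray. The lognormal family reduces to the normal. For the gamma family, let $x\to\infty$ in $R=(x,\log x)$. The geometric, Poisson and Rayleigh families have $d=1$ and unbounded $R$.

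Part (b) applies, for example, to two independent Poisson variables conditioned on having product zero. This family satisfies the criterion of [13], but its support lies in two slabs.

Part (c) covers every one-parameter family with unbounded $\mathscr R$, and the normal family with known nonsingular covariance in any dimension. In these families, take any prior and any Borel partition of $\Theta$ into $M$ cells. Approximating the cells from within by compact sets shows that $M$-state FA's identify the cell with arbitrarily small Bayes error. For bounded loss they therefore come arbitrarily close to the risk of any $M$-level quantizer of $\theta$; compare [4].

The hypothesis of (a) does not suffice for compact sets. Let $W$ be standard Brownian motion, and let $\tau$ be the smaller of 1 and its exit time from $(-1,1)$. By the strong Markov property, $\mathcal N(0,2)$ is the mixture of the laws $\mathcal N(W_\tau,2-\tau)$. These lie in a compact set which omits $\mathcal N(0,2)$, so by Lemma 3 two states do not solve that problem.

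## 5. Sequential analysis by FA's

As in Section 4 of [13], a *sequential* FA has absorbing states $q_1,\dots,q_M$ which represent the terminal decisions. Its probability of error is the supremum, over $k$ and $P\in H_k$, of the probability that it is never absorbed at $q_k$.

**THEOREM 5.** *Let Assumption A hold, and let at most $r$ hypotheses be composite, $1\le r\le M$. Then randomized sequential FA's with $N(M,r)+M-1$ states attain arbitrarily small probability of error. For the hypotheses of Theorem 2, every sequential FA with fewer states has probability of error at least $1/M$.*

PROOF. For the lower bound, give $q_k$ the label $k$ and label the other states arbitrarily. The error in the sense of Section 1 is at most the sequential error. If the latter is less than $1/M$, Theorem 2 gives $N(M,r)-1$ states besides the $M$ absorbing ones.

For the construction, let $H_k=\{Q_k\}$ for $k>r$, and fix $\delta\in(0,1)$. For each $i<j$ take $\varphi_{ij},\varphi_{ji}$ with $e=\delta^{2M+1}$. Among the $M+1$ disjoint intervals $(\delta^{2a+1},\delta^{2a-1})$, $0\le a\le M$, choose one containing none of the ratios $Q_k(\varphi_{ij})/Q_k(\varphi_{ji})$. Multiply $\varphi_{ji}$ by the corresponding $\delta^{2a}$. The ratio $P(\varphi_{ij})/P(\varphi_{ji})$ is now at most $\delta$ on $H_i$ and at least $1/\delta$ on $H_j$. For each $Q_k$ it is either at most $\delta$ or at least $1/\delta$.

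A *comparison* of $i$ and $j$ is a state which is left by the exit "$j$ wins" with probability $\varphi_{ij}(x)/2$, and by the exit "$i$ wins" with probability $\varphi_{ji}(x)/2$. It is left almost surely under every $P\in\mathscr P$. Under $H_i$, hypothesis $i$ wins with probability at least $1-\delta$, and likewise for $j$. Under each $Q_k$, one of the two exits, which we call the *likely* one, has probability at least $1-\delta$.

For $1\le i<k\le r$, introduce a comparison $(k,i)$ of $k$ and $i$. The *entry* for $k\ge2$ is $(k,1)$, and the entry for 1 is $q_1$. Start at the entry for $r$. If $k$ wins at $(k,i)$, go to $(k,i+1)$, or to $q_k$ when $i=k-1$. If $k$ loses, go to the entry for $k-1$. In this network, a hypothesis $k\le r$ which wins every comparison involving it is the terminal decision.

Next, for $k=r+1,\dots,M$ in turn, follow the exits that are likely under $Q_k$ from the initial state until some $q_j$ is reached. Put a comparison of $j$ and $k$ in the place of $q_j$, and let its exits lead to $q_j$ and $q_k$. This preserves the property just stated. It also ensures that, for each $Q_l$ treated so far, the likely exits under $Q_l$ lead to $q_l$.

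The final network has $\binom r2+M-r=N(M,r)-1$ comparisons, and none is entered twice. Its probability of error is therefore at most $(N(M,r)-1)\delta$, and $\delta$ is arbitrary. ∎
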